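# Message and State Secrecy over Parallel Channels: Unbounded Superadditivity but No Superactivation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite-alphabet wiretap channel of Ahmadipour, Wigger and Shamai, whose transmitter knows an i.i.d. state non-causally, in the case where the message and the entire state must be kept jointly secret. We ask whether capacities add when two such channels are used in parallel. They do not: we construct pairs of channels with capacities $O(\sqrt N)$ whose joint capacity is $\Omega(N)$. Nevertheless, two channels of zero capacity always have zero joint capacity. This follows from a converse showing that the capacity is positive if and only if the known single-letter achievable rate is positive. These results hold under both strong and weak secrecy.

## I. Introduction

In integrated sensing and communication (ISAC), a received signal carries information about a message and about the environment, and both may need protection. Ahmadipour, Wigger and Shamai [1] proposed a model for this situation that combines state communication [2] with state masking [3]. The transmitter knows the state sequence in advance. The receiver decodes a message and estimates the state, while an eavesdropper must learn nothing about either. When the entire state is secret, [1] shows that the rate $I(V;Y)-I(V;S,Z)$ is achievable for every input that makes the eavesdropper's output $Z$ independent of the state $S$.

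We ask what happens when the transmitter has two such channels. Ordinary wiretap capacities add, by the formula of Csiszár and Körner [4]. With a state that need not be hidden, additivity fails for a simple reason: one channel can supply its state as a key while the other carries a one-time pad. Joint secrecy of message and state rules this out, since the message must then stay secret even from someone who later learns the state. One might therefore expect additivity to be restored.

Achievable rates without state secrecy are given in [5], [6]. Koyluoglu, Soundararajan and Vishwanath [7] bound the tradeoff between conveying a state and leaking it, with exact results for some degraded channels. For the model of [1], surveyed in [8], we know of no published matching converse for general channels. Superactivation, where two zero capacities combine into a positive one, is known for wiretap channels with a jammer [9]. Quantum private capacity can be extensively superadditive [10], [11] and can be superactivated [12]. Our channels are classical and memoryless, and their eavesdropper is passive.

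We show that the capacity in [1] is superadditive by an unbounded factor, but cannot be superactivated. We also determine, for every finite channel, whether the capacity is positive. As a consequence, the single-letter rate of [1] always decides positivity, although it can be an arbitrarily small fraction of the capacity.

## II. System Model and Main Results

A channel $W$ consists of the following elements, all with finite alphabets.

- An i.i.d. state sequence with a law $P_S$ of full support.
- A memoryless transition law $P_{YZ|SX}$ from the state and the input $X$ to the receiver's output $Y$ and the eavesdropper's output $Z$.

A code of rate $R$ and blocklength $n$ consists of:

1. a uniform message $M\in\{1,\dots,\lceil e^{nR}\rceil\}$, independent of $S^n$;
2. a stochastic encoder mapping $(M,S^n)$ to $X^n$;
3. a decoder and a state estimator mapping $Y^n$ to $\hat M$ and $\hat S^n$.

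There is no shared key and no input cost. Information is measured in nats. The leakage is
$$l^{(n)}:=I(M,S^n;Z^n),$$
which is the case $\Xi=S$ of [1].

**Definition 1.** For a bounded distortion function $d$ and a finite reconstruction alphabet, $(R,D)$ is *securely achievable* if some sequence of rate-$R$ codes satisfies
$$\Pr(\hat M\ne M)\to0,\qquad l^{(n)}\to0,\qquad \limsup_n\frac1n\sum_i\mathbb E\,d(S_i,\hat S_i)\le D.$$
The capacity $C(W)$ is the supremum of such rates when $D$ is unrestricted. Requiring only $l^{(n)}=o(n)$ defines weak secrecy and the capacity $C_{\rm w}(W)$.

Call a pmf $Q$ on $\mathcal S\times\mathcal X$ *masking* if it induces $Q_{SZ}=P_S\times Q_Z$. We assume throughout that every channel has a masking pmf. Otherwise the leakage of every code is linear in $n$, by (3) below. Define
$$R_1(W):=\sup\,[I(V;Y)-I(V;S,Z)],$$
where the supremum is over finite auxiliaries $V$ and pmfs $Q_{VSX}$ whose marginal $Q_{SX}$ is masking. Corollary 2 of [1] gives the first inequality in
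$$R_1(W)\le C(W)\le C_{\rm w}(W).\tag{1}$$
The parallel channel $W\times W'$ has independent states and independent transitions. Its eavesdropper sees $(Z,Z')$, and both states are secret.

**Theorem 1 (No Superactivation).** *For every channel $W$:*

*(a) The conditions $R_1(W)=0$, $C(W)=0$ and $C_{\rm w}(W)=0$ are equivalent.*

*(b) If they hold, then $C_{\rm w}(W\times W')=C_{\rm w}(W')$ for every channel $W'$.*

*In particular, $C(W)=C(W')=0$ implies $C(W\times W')=0$.*

**Theorem 2 (Unbounded Superadditivity).** *There are constants $c_1,c_2>0$ such that, for every sufficiently large $N$, there are channels $W_1,W_2$ with*
$$C_{\rm w}(W_1),\ C_{\rm w}(W_2)\le c_1\sqrt N,\qquad C(W_1\times W_2)\ge c_2N.$$
*In each channel the state is a fair bit that does not affect the receiver's output.*

Now let the transmitter select either $W_1$ or $W_2$ at each use, with the choice shown to both receivers. A masking input of this channel remains masking given the choice, so its single-letter rate is at most $c_1\sqrt N$. Alternating between $W_1$ and $W_2$ achieves $c_2N/2$. This gives the following.

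**Corollary 3.** *The ratio $C(W)/R_1(W)$ is unbounded over channels with $R_1(W)>0$, even with a binary state.*

In the Gaussian example of [1], coding lowers the distortion below that of uncoded transmission. Appendix B shows that this cannot happen on a zero-capacity channel once the receiver is weakened by any amount.

**Corollary 4 (Uncoded Sensing).** *Let $C(W)=0$, and let the receiver observe $Y^\tau$, obtained by erasing $Y$ independently with probability $\tau>0$. Under either secrecy criterion, $(R,D)$ is achievable if and only if $R=0$ and*
$$D\ge\min_{Q\ \rm masking}\ \min_{\hat s(\cdot)}\ \mathbb E_Q\,d(S,\hat s(Y^\tau)).$$

### A. A Binary Example

Let $X,S\in\{\pm1\}$ with $S$ uniform. Let $Z=SXN_e$, where $N_e$ is an independent sign of mean $1/2$. The receiver sees $X$ with probability $1/6$, and an erasure otherwise.

If $X$ is independent of $S$ and $\Pr(X=1)=q\to0$, then $I(X;Y)$ has order $q\ln(1/q)$, while $I(X;S,Z)=O(q)$. So a message can be hidden even from an eavesdropper who is given the state.

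Masking, however, forces $X$ to be uniform. With $m=\mathbb E[X|V]$, we then have
$$I(V;Y)\le\tfrac{\ln2}{6}\,\mathbb Em^2\le\tfrac18\,\mathbb Em^2\le I(V;XN_e)\le I(V;S,Z).$$
By Theorem 1, no code of positive rate hides both the message and the state.

## III. Proof of Theorem 1

Assume $R_1(W)=0$. We exchange the eavesdropper's outputs for the receiver's, one at a time. Intermediate observers may learn about the state, so $R_1(W)=0$ does not apply to them directly. We bound the gain of each exchange by a multiple of what has already leaked.

### A. A Single-Letter Bound

For any pmf $Q$ on $\mathcal S\times\mathcal X$, put
$$L(Q):=D(Q_{SZ}\|P_S\times Q_Z).$$
This function is continuous and convex, and it vanishes exactly on the masking pmfs. These form a convex set, so some masking pmf $Q^*$ has a support $\mathcal A$ that contains the supports of all the others.

**Lemma 1.** *For every $\epsilon>0$ there is $K<\infty$ with the following property. If $Q=Q_{SX}$ is supported on $\mathcal A$ and $Q(s,x)\ge\epsilon\,Q_S(s)Q^*(x|s)$, then every extension $Q_{VSX}$ satisfies*
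$$I(V;Y)-I(V;S,Z)\le K\,L(Q).$$

*Proof.* The left side is at most $\ln|\mathcal Y|$, so it suffices to treat $L(Q)$ below a threshold depending on $\epsilon$ and $W$.

The masking equations are linear in $Q$. Let $\tilde Q$ be the Euclidean projection of $Q$ onto the vectors in $\mathbb R^{\mathcal A}$ that satisfy them and sum to one. By linear algebra and Pinsker's inequality, $\|Q-\tilde Q\|\le c\sqrt{L(Q)}$, with $c$ depending only on $W$.

For small $L(Q)$ we have $Q_S\ge P_S/2$. The entries of $Q$ on $\mathcal A$ are then at least $q_0:=\frac\epsilon2\min_{\mathcal A}Q^*$, and we may also assume $\|Q-\tilde Q\|\le q_0/4$. Thus $\tilde Q$ and $Q':=2\tilde Q-Q$ are pmfs with entries at least $q_0/2$ on $\mathcal A$.

Let a fair bit $E$ select either $Q_{VSX}$, or $Q'$ with $V$ constant. The resulting input law $\tilde Q$ is masking. Hence
$$0\ge I(E,V;Y)-I(E,V;S,Z)\ge\tfrac12\big[I_Q(V;Y)-I_Q(V;S,Z)\big]-I(E;S,X).$$
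Finally, $I(E;S,X)\le\sum_{\mathcal A}(Q-\tilde Q)^2/\tilde Q\le2c^2L(Q)/q_0$. ∎

### B. Exchanging the Outputs

For each $n$, let $(M,\Omega,S^n,X^n)$ be any finite random variables such that $S^n$ is i.i.d. $P_S$ and independent of $M$. Generate the outputs from $(S^n,X^n)$ with fresh channel noise. For $A\subseteq\{1,\dots,n\}$, define
$$g(A):=I(M,S_{A^c};\,Y_A,Z_{A^c},\Omega),$$
and let $g_k$ be its average over sets of size $k$. Independence of the states gives
$$\sum_{i\notin A}I(S_i;Y_A,Z_{A^c},\Omega)\le g(A).\tag{2}$$

**Lemma 2.** *If $g_0=o(n)$, then $\max_kg_k=o(n)$.*

*Proof.* By convexity and (2),
$$L\Big(\frac1n\sum_iP_{S_iX_i}\Big)\le\frac1n\sum_iI(S_i;Z_i)\le\frac{g_0}n.\tag{3}$$
By compactness, the expected fraction of positions with $(S_i,X_i)\notin\mathcal A$ therefore tends to zero.

Fix $\epsilon\in(0,1/2)$ and modify the inputs in two stages. First, independently with probability $\epsilon$, redraw each $X_i$ from $Q^*(\cdot|S_i)$. Second, redraw in the same way every remaining letter outside $\mathcal A$.

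By coupling the outputs and applying Fano's inequality, redrawing an expected fraction $\delta$ of the letters changes each $g(A)$ by at most $n\rho(\delta)$. Here $\rho(\delta)=h(\delta)+\delta\ln(|\mathcal Y||\mathcal Z|)$, and $h$ is the binary entropy. Moreover, the first stage does not increase $g_0$, because it only replaces some $Z_i$ by independent samples of $Q_Z^*$. Marking the modified quantities by a tilde, we obtain
$$\tilde g_0=o(n),\qquad g_k\le\tilde g_k+n\rho(\epsilon)+o(n).$$

Work now with the modified inputs. For $i\notin A$, put $U=(Y_A,Z_{A^c\setminus i},\Omega)$ and $V=(M,S_{A^c\setminus i})$. Then $\tilde g(A\cup\{i\})=I(V;U,Y_i)$. Since $V$ is independent of $S_i$, also $\tilde g(A)\ge I(V;U,S_i,Z_i)$.

Given any value of $U$, the law of $(S_i,X_i)$ satisfies the hypothesis of Lemma 1, and $\mathbb E\,L(P_{S_iX_i|U})=I(S_i;U,Z_i)$. Therefore
$$\tilde g(A\cup\{i\})-\tilde g(A)\le I(V;Y_i|U)-I(V;S_i,Z_i|U)\le K\,I(S_i;U,Z_i).\tag{4}$$
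Averaging over $A$ and $i$ and using (2) gives
$$\tilde g_{k+1}\le\Big(1+\frac K{n-k}\Big)\tilde g_k.$$
Thus $\tilde g_k\le\epsilon^{-K}\tilde g_0=o(n)$ for $k\le(1-\epsilon)n$. By the first inequality in (4), each later step adds at most $\ln|\mathcal Y|$. Hence
$$\limsup_n\ \max_k g_k/n\le\rho(\epsilon)+\epsilon\ln|\mathcal Y|.$$
Letting $\epsilon\to0$ proves the lemma. ∎

### C. Analysis of the Capacities

*Part (a).* Apply Lemma 2 to a weakly secure code, with $\Omega$ constant. It gives $I(M;Y^n)=g_n=o(n)$, so $C_{\rm w}(W)=0$ by Fano's inequality. The other implications follow from (1).

*Part (b).* Feeding $W$ with an i.i.d. masking input shows $C_{\rm w}(W\times W')\ge C_{\rm w}(W')$.

Conversely, take weakly secure codes of rate $R>0$ for $W\times W'$. Lemma 2, with message $\tilde M=(M,S'^n)$ and $\Omega=Z'^n$, gives
$$I(\tilde M;Y^n,Z'^n)=o(n).\tag{5}$$
If the law of $Y'$ given $(S',X')$ did not depend on $X'$, then $I(M;Y^n,Y'^n)\le I(M;Y^n,S'^n)=o(n)$, contradicting $R>0$. So $W'$ has positive capacity when secrecy is ignored.

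We use the strong functional representation lemma [13]. It states that $Y^n$ can be generated as a function of $\tilde M$ and an independent variable $\Gamma$, with $H(Y^n|\Gamma)\le I_0+\log_2(I_0+1)+4$ in bits, where $I_0=I(\tilde M;Y^n)$. By (5), this entropy is $o(n)$.

Make $\Gamma$ public and use $W'$ alone. The encoder generates $Y^n$ and transmits $X'^n$, drawn from its conditional law given $(\tilde M,Y^n)$. It then describes $Y^n$ to the receiver, with vanishing error probability, in $o(n)$ further channel uses. The receiver can now run the original decoder. The extra uses add $o(n)$ to the leakage, and
$$I(\tilde M;Z'^n|\Gamma)\le H(Y^n|\Gamma)+I(\tilde M;Z'^n|Y^n)=o(n).$$
By Markov's inequality, some fixed value of $\Gamma$ gives both vanishing error and leakage $o(n)$. Thus $R\le C_{\rm w}(W')$. ∎

## IV. Proof of Theorem 2

Each channel carries a word of $N$ bits over links that favor the eavesdropper. The receiver also gets a hash of the word, which can make up for this disadvantage only at certain input laws. State masking excludes those laws. We arrange that correlating uses of one channel does not help, whereas correlating the two channels does.

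### A. Channel Construction

*1) Binary building blocks.* Let $\nu$ be an even pmf with finite support in $[-\frac14,\frac14]$. It defines a channel that maps $\mathsf X\in\{\pm1\}$ to $\mu$ with probability $\nu(\mu)(1+\mu\mathsf X)$. For a uniform input, the output is the posterior mean of $\mathsf X$.

A *pair* consists of two such channels, with outputs $\mathsf Y$ and $\mathsf Z$. Put
$$f(u):=I(\mathsf X;\mathsf Y)-I(\mathsf X;\mathsf Z)\quad\text{when }\mathbb E\mathsf X=u.$$
When possibly dependent bits $\mathsf X,\mathsf X'$ are sent through two pairs with independent noises, put
$$\Lambda:=I(\mathsf Z;\mathsf Z')-I(\mathsf Z;\mathsf Y')-I(\mathsf Y;\mathsf Z')+I(\mathsf Y;\mathsf Y').$$

**Lemma 3.** *There are two pairs, numbered 1 and 2, such that:*

1. *$f_1$ and $f_2$ are strictly convex;*
2. *$\Lambda\ge0$ for every joint input law on two copies of the same pair;*
3. *$\Lambda=-\lambda<0$ when one uniform bit is sent through both pair 1 and pair 2.*

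The proof is in Appendix A. For the common uniform bit in property 3, define
$$\beta_j:=I(\mathsf X;\mathsf Z_j|\mathsf Z_{3-j})-I(\mathsf X;\mathsf Y_j|\mathsf Z_{3-j})=-\mathbb Ef_j(\mathsf Z_{3-j}).$$
Strict convexity and $f_j(\pm1)=0$ give $\beta_j>0$. Also $\beta_j\le I(\mathsf X;\mathsf Z_j)\le1/16$. The chain rule gives
$$\beta_1+\beta_2+I(\mathsf X;\mathsf Y_1,\mathsf Y_2)-I(\mathsf X;\mathsf Z_1,\mathsf Z_2)=\lambda.\tag{6}$$
Set
$$\kappa:=\tfrac14\min\{\beta_1,\beta_2,\lambda\},\qquad b_j:=\ln\lfloor e^{N(\beta_j-\kappa)}\rfloor,\qquad\eta:=N^{-1/2}.$$

*2) Words.* Fix one pair and send a word $X\in\{\pm1\}^N$ through it bit by bit, with output words $Y,Z$. Write $\phi(Q)=I(X;Y)-I(X;Z)$ for $X\sim Q$.

Convexity of $f$ says that $\mathsf Z$ is less noisy than $\mathsf Y$ [14]. That is, replacing $\mathsf Y$ by $\mathsf Z$ cannot reduce the information about any auxiliary variable, at any input law. Replacing one bit at a time extends this to words, so $\phi$ is convex.

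Next, let $X_i$, $i\in\mathcal I$, be arbitrarily dependent words. For a set $E$ of bit positions, put $\Psi(E)=I(X_{\mathcal I};\mathsf Y_E,\mathsf Z_{E^c})$. The second differences of $\Psi$ are averages of $-\Lambda$, conditioned on the remaining outputs. By property 2, $\Psi$ is submodular. Its subadditivity over the words gives
$$I(X_{\mathcal I};Y_{\mathcal I})-I(X_{\mathcal I};Z_{\mathcal I})\le\sum_{i\in\mathcal I}\mathbb E\,\phi\big(P_{X_i|Z_{\mathcal I\setminus i}}\big).\tag{7}$$

Define
$$\phi_Q(x):=D(P_{Y|X=x}\|Q_Y)-D(P_{Z|X=x}\|Q_Z).$$
Then $\mathbb E_{Q'}\phi_Q=\phi(Q')+D(Q'_Y\|Q_Y)-D(Q'_Z\|Q_Z)$. This linear function of $Q'$ is tangent to the convex function $\phi$ at $Q$. Consequently
$$\phi(Q')-D(Q'_Z\|Q_Z)\le\mathbb E_{Q'}\phi_Q\le\phi(Q').\tag{8}$$

By symmetry, $D(P_{Y|X=x}\|Q_Y)$ equals a constant minus the mean, over $y\sim P_{Y|X=x}$, of $\ln\sum_{x'}Q(x')\prod_r(1+y_rx'_r)$. The same holds for $Z$. All factors lie in $[\frac34,\frac54]$. Hence flipping one bit of $x$ changes $\phi_Q(x)$ by at most $2\ln\frac53<2$, and $|\phi_Q|\le N$.

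Using pair $j$, let $\mathcal B_j$ be the finite family of all sets
$$B_Q:=\{x:\phi_Q(x)>-b_j\}.$$

*3) The channel $W_j$.* The state is uniform on $\{\pm1\}$. There are two kinds of input letters.

- A *data letter* is a word $x\in\{\pm1\}^N$. It produces $Y,Z$ through pair $j$. For $B\in\mathcal B_j$, put $a_j(x,B)=\mathbf 1\{x\in B\}$.
- An *idle letter* is a pair $(z,\xi)$, where $z$ is a possible value of $Z$ and $\xi:\mathcal B_j\to\{\pm1\}$. It produces $Z=z$ and an erased $Y$. Put $a_j((z,\xi),B)=\xi(B)/N$.

At each use, the channel draws a uniformly random function $\mathsf h$ from $\{\pm1\}^N$ to a set of size $e^{b_j}$. The receiver observes $\bar Y=(Y,\mathsf h,\Sigma)$. Here $\Sigma=\mathsf h(X)$ for a data letter, and $\Sigma$ is erased otherwise.

With probability $1-\eta$, the eavesdropper observes $\bar Z=Z$. With probability $\eta$, it instead observes a *test* $\bar Z=(B,\Theta)$. Here $B$ is uniform on $\mathcal B_j$, and $\Theta\in\{\pm1\}$ has conditional mean $S\,a_j(X,B)$.

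### B. Encoding over Both Channels

*1) The tested sets are small.* Let $X$ be a uniform word, and let $Z_1,Z_2$ be its eavesdropper outputs through the two pairs. Write $\mathbb P_0$ for this joint law, and put
$$p_j(z):=\max_{B\in\mathcal B_j}\mathbb P_0(X\in B,\ Z_{3-j}=z).$$
Given $Z_{3-j}=z$, the bits of $X$ are independent with means $z_r$. By (8), the conditional mean of every $\phi_Q$ for pair $j$ is at most $\sum_rf_j(z_r)$. By Hoeffding's inequality, this sum is at most $-N\beta_j+N\kappa/2$, except with probability $e^{-N\kappa^2/2}$.

For each non-exceptional $z$, membership in $B_Q$ requires $\phi_Q$ to exceed its mean by $N\kappa/2$. By McDiarmid's inequality [15], this has conditional probability at most $e^{-N\kappa^2/8}$, uniformly in $Q$. Thus
$$\sum_zp_j(z)\le\zeta:=2e^{-N\kappa^2/8}.\tag{9}$$

*2) A masking input.* We use Grothendieck's inequality with Krivine's bound [16], in the following form. For finitely many vectors $u_i,v_k$ of norm at most one in a real Hilbert space, there are zero-mean random signs $\xi_i,\xi'_k$ with $\mathbb E\,\xi_i\xi'_k=\frac12\langle u_i,v_k\rangle$.

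Choose the inputs $(X_1,X_2)$ independently of the states. Draw them from the following modes, with probabilities proportional to the stated weights.

- *Mode 0, weight 1.* Send the same uniform word $X$ on both channels.
- *Mode $(1,z)$, weight $Np_1(z)$.* Send idle letters with $Z_2=z$ and $\mathbb E\xi_1(B)=-\mathbb P_0(X\in B,Z_2=z)/p_1(z)$. Take $\xi_2$ uniform and independent of $\xi_1$.
- *Mode $(2,z)$, weight $Np_2(z)$.* Do the same with the channels exchanged.
- *Mode 3, weight $2\zeta N^2$.* Send idle letters with zero-mean signs satisfying $\mathbb E\,\xi_1(B)\xi_2(B')=-\mathbb P_0(X\in B\cap B')/(2\zeta)$.

Unspecified first components of idle letters are fixed arbitrarily. The signs in mode 3 exist because, by (9), the vectors $\mathbf 1_B/\sqrt\zeta$ and $-\mathbf 1_{B'}/\sqrt\zeta$ have norm at most one in $L^2(\mathbb P_0)$.

Summing over the modes shows that, for all $j,z,B,B'$,
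$$\mathbb E\big[a_j(X_j,B)\mathbf 1\{Z_{3-j}=z\}\big]=0,\qquad\mathbb E\big[a_1(X_1,B)\,a_2(X_2,B')\big]=0.$$
Summing the first identity over $z$ also gives $\mathbb Ea_j(X_j,B)=0$. The states enter the law of $(\bar Z_1,\bar Z_2)$ only as multipliers of these expectations. The input is therefore exactly masking for $W_1\times W_2$.

*3) The rate.* Let $V=X$ in mode 0, and let $V$ be one dummy symbol otherwise. By (9), the probability $q$ of mode 0 tends to one.

In mode 0, every word has posterior probability at most $(25/34)^N\le e^{-b_1-b_2}$ given $(Y_1,Y_2)$. Two independent draws from this posterior thus have equal hash pairs with probability at most $2e^{-b_1-b_2}$. As in privacy amplification [17], Jensen's inequality gives
$$H(\Sigma_1,\Sigma_2|Y_1,Y_2,\mathsf h_1,\mathsf h_2)\ge b_1+b_2-\ln2.$$
So, within mode 0,
$$I(X;\bar Y_1,\bar Y_2)\ge N\,I(\mathsf X;\mathsf Y_1,\mathsf Y_2)+b_1+b_2-\ln2,$$
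$$I(X;S_1,S_2,\bar Z_1,\bar Z_2)\le N\,I(\mathsf X;\mathsf Z_1,\mathsf Z_2)+2\ln2.$$
The receiver knows whether mode 0 occurred, and revealing this to the eavesdropper only lowers the rate. Hence (1) and (6) give, for large $N$,
$$C(W_1\times W_2)\ge q\,[N(\lambda-2\kappa)-5\ln2]\ge\lambda N/4.$$

### C. Analysis of a Single Channel

Fix $N$ and $j$, drop the index $j$, and take any sequence of codes with $l^{(n)}=I(M,S^n;\bar Z^n)=o(n)$. By Fano's inequality, it suffices to prove
$$I(M;\bar Y^n)\le O(n\sqrt N)+o(n),\tag{10}$$
where $O(\cdot)$ hides absolute constants. Let $F$ be the random set of positions carrying data letters. It is determined by $X^n$, and also by $Y^n$.

*1) The hashes.* For $J\subseteq F$, put $\imath_J=-\ln P(X_J|Y^n,M)$. Let $X'_F$ be an independent draw from the posterior of $X_F$ given $(Y^n,M)$. Averaged over the hash functions, the probability that $X'_F$ has the same hashes as $X_F$ is at most $\sum_{J\subseteq F}e^{-\imath_J-b|F\setminus J|}$. By Jensen's inequality,
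$$H(\Sigma^n|Y^n,M,\mathsf h^n)\ge b\,\mathbb E|F|-\mathbb E\ln\sum_{J\subseteq F}e^{b|J|-\imath_J}.$$
Since $H(\Sigma^n|Y^n,\mathsf h^n)\le b\,\mathbb E|F|$, we obtain
$$I(M;\bar Y^n)\le I(M;Y^n)+\mathbb E\max_{J\subseteq F}(b|J|-\imath_J)+n\ln2.$$

Given $(X^n,M)$, each $\imath_J$ is a function of at most $nN$ independent bit outputs. Changing one of them changes $\imath_J$ by at most $2\ln\frac53<2$. With $\bar\imath_J=\mathbb E[\imath_J|X^n,M]$, the bounded-differences estimate [15] gives
$$\mathbb E\big[e^{\theta(\bar\imath_J-\imath_J)}\,\big|\,X^n,M\big]\le e^{\theta^2nN/2}\quad\text{for all }\theta>0.$$
There are at most $2^n$ sets $J$, so $\mathbb E\max_J(\bar\imath_J-\imath_J)\le2n\sqrt N$.

From now on, let $J=J(X^n,M)$ maximize $b|J|-\bar\imath_J$. Put $G=(F,J)$ and $V=(M,X_J)$. Then $H(G)\le n\ln3$, and Gibbs' inequality gives $\mathbb E\,\imath_J\ge H(X_J|Y^n,M,G)$. Using $I(M;Y^n)\le I(M;Y^n|G)+H(G)$ and the chain rule, we get
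$$I(M;\bar Y^n)\le I(V;Y^n|G)-H(X_J|M,G)+b\,\mathbb E|J|+O(n\sqrt N).\tag{11}$$

*2) Reduction to single positions.* Let $A$ be an independent random set containing each position independently with probability $t\in[1-2\eta,1-\eta]$. We generate it by thinning the untested positions, so the eavesdropper can produce $(A,Z_A)$. Put $U_i=(A\setminus i,Z_{A\setminus i})$.

As in the area theorem [18], differentiation gives
$$\frac d{dt}I(G;Z_A|A)=\sum_iI(G;Z_i|U_i).$$
By the mean value theorem, we can choose $t$ so that
$$\sum_iI(G;Z_i|U_i)\le H(G)/\eta=O(n\sqrt N).\tag{12}$$

The words outside $A$ have total entropy at most $2\eta nN$, so
$$I(V;Y^n|G)\le I(V;Y_A|G,A)+2\eta nN.$$
Message secrecy gives
$$H(X_J|M,G)\ge I(X_J;Z_A|M,G,A)\ge I(V;Z_A|G,A)-l^{(n)}-H(G).$$

Condition on $(G,A)$, and let $\mathcal I=J\cap A$. Replacing $Y_i$ by $Z_i$ for $i\in A\setminus J$ cannot reduce the information about $V$. At data positions $Z_i$ is less noisy, and at idle positions $Y_i$ is constant. Since $V$ contains $X_{\mathcal I}$, it follows that
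$$I(V;Y_A)-I(V;Z_A)\le I(X_{\mathcal I};Y_{\mathcal I}|Z_{A\setminus J})-I(X_{\mathcal I};Z_{\mathcal I}|Z_{A\setminus J}).$$
Apply (7) given $Z_{A\setminus J}$, average over $(G,A)$, and substitute into (11). As $(1-t)b=O(\sqrt N)$, we obtain
$$I(M;\bar Y^n)\le t\sum_i\mathbb E\Big[\mathbf 1\{i\in J\}\big(b+\phi(P_{X_i|U_i,G})\big)\Big]+l^{(n)}+O(n\sqrt N).\tag{13}$$

*3) State secrecy.* Let $Q_i$ be the law of $X_i$ given $U_i$ and $i\in F$, chosen arbitrarily where it is undefined. Apply the left inequality of (8) with $Q=Q_i$ and $Q'=P_{X_i|U_i,G}$. The divergence term, averaged over the event $i\in J$, is at most
$$I\big(G;Z_i\,\big|\,U_i,\mathbf 1\{i\in F\}\big)\le I(G;Z_i|U_i).$$
The function $b+\phi_{Q_i}$ is at most $2N$, and it is nonpositive outside $B_{Q_i}$. So the $i$-th expectation in (13) is at most
$$2N\Pr(X_i\in B_{Q_i})+I(G;Z_i|U_i).\tag{14}$$

Consider the statistic that equals $S_i\Theta_i$ if position $i$ is tested with the set $B_{Q_i}$, and zero otherwise. Its mean is
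$$\frac\eta{|\mathcal B|}\,\mathbb E\,a(X_i,B_{Q_i})\ge\frac\eta{|\mathcal B|}\Big(\Pr(X_i\in B_{Q_i})-\frac1N\Big).$$
The mean would be zero if $S_i$ were independent of $(U_i,\bar Z_i)$. By Pinsker's inequality and data processing, it is therefore at most $\sqrt{2I(S_i;\bar Z^n)}$. Since $\sum_iI(S_i;\bar Z^n)\le l^{(n)}$ and $N$ is fixed,
$$\sum_i\Pr(X_i\in B_{Q_i})\le\frac nN+\frac{|\mathcal B|}\eta\sqrt{2n\,l^{(n)}}=\frac nN+o(n).$$
Together with (12)–(14), this proves (10) and the theorem. ∎

## V. Conclusions and Discussion

For finite channels with a jointly secret message and state, positivity of the capacity is a single-letter property, and superactivation is impossible. Positive capacities behave differently: coding across two channels can beat separate coding by an arbitrarily large factor.

We have not obtained a formula for the capacity when it is positive, and the equality in Theorem 1(b) is proved only for weak secrecy. The channels in Theorem 2 have very large alphabets, so a small example would be of interest. Theorem 1 also does not cover the general setting of [1], where only a noisy function $\Xi$ of the state is secret. The one-time pad in Section I shows that superactivation occurs for constant $\Xi$, and we leave open which functions $\Xi$ exclude it.

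## Appendix A: Proof of Lemma 3

*1) A formula for $\Lambda$.* Let $\Phi(y)=y\ln y$. At input mean $u$, the channel $\nu$ has mutual information $\sum_\mu\nu(\mu)[\Phi(1+\mu)-\Phi(1+\mu u)]$. Thus a pair with $\Delta=\nu_{\mathsf Z}-\nu_{\mathsf Y}$ has
$$\psi(u):=f''(u)=\sum_\mu\frac{\Delta(\mu)\mu^2}{1+\mu u}=\sum_\mu\frac{\Delta(\mu)\mu^2}{1-\mu^2u^2}.\tag{15}$$

Let two input bits have means $u,v$ and covariance $c$, so that $c^2\le(1-u^2)(1-v^2)$. Put $w=1+\mu u$ and $w'=1+\mu'v$. Their outputs through channels $\nu,\nu'$ have joint law $\nu(\mu)\nu'(\mu')(ww'+c\mu\mu')$, and hence mutual information
$$\sum_{\mu,\mu'}\nu(\mu)\nu'(\mu')\,ww'\,\Phi\Big(1+\frac{c\mu\mu'}{ww'}\Big).$$
Expand $\Phi(1+y)=y+\sum_{k\ge2}(-y)^k/(k(k-1))$, noting that here $|y|\le1/9$. The linear term sums to zero. Comparing the other terms with the derivatives of (15) gives $\Lambda=c^2\mathcal K(\psi,\tilde\psi)$, where $\psi,\tilde\psi$ belong to the two pairs and
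$$\mathcal K(\psi,\tilde\psi):=\sum_{k\ge0}\frac{(-c)^k}{k!\,(k+2)!}\,\psi^{(k)}(u)\,\tilde\psi^{(k)}(v).$$

*2) Two functions with the required signs.* Take $\psi_\pm(u)=1\pm\epsilon\cos\omega u$, with $\omega\ge1$ large and $\epsilon$ chosen below. Let $A_0(c)$ and $A_1(c)$ be the sums of $(c\omega^2)^k/(k!(k+2)!)$ over even and odd $k$, respectively. Put $\alpha=A_0(1)$, which grows faster than every power of $\omega$.

The difference $A_0(1)-A_1(1)$ equals $\mathrm J_2(2\omega)/\omega^2$, where the Bessel function satisfies $|\mathrm J_2|\le1$. Hence, for $|c|\le1$,
$$0\le A_0(c)\le|c|\alpha+1,\qquad|A_1(c)|\le|c|\alpha+1.$$
Direct substitution gives
$$\mathcal K(\psi_\pm,\psi_\pm)=\tfrac12\pm\tfrac\epsilon2(\cos\omega u+\cos\omega v)+\epsilon^2\Pi,$$
where
$$\Pi=A_0(c)\cos\omega u\cos\omega v-A_1(c)\sin\omega u\sin\omega v.$$

Let $\gamma=1/(4\omega^2)$. If $|u|,|v|\le\pi/(4\omega)$, then $\Pi\ge-(\alpha+1)/2$. Otherwise
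$$|c|\le\sqrt{1-\pi^2/(16\omega^2)}\le1-\gamma,$$
and $|\Pi|\le\max\{A_0(c),|A_1(c)|\}$ by Cauchy–Schwarz. In both cases $\Pi\ge-(1-\gamma)\alpha-1$.

Choose $\epsilon^2=(1+\gamma)/(2\alpha)$. For $\omega$ large enough we have $\epsilon<1$ and, uniformly in $(u,v,c)$,
$$\mathcal K(\psi_\pm,\psi_\pm)\ge\gamma^2/2-\epsilon-\epsilon^2>0.$$
On the other hand, at $u=v=0$ and $c=1$,
$$\mathcal K(\psi_+,\psi_-)=\tfrac12-\epsilon^2\alpha=-\gamma/2<0.$$

*3) Realization by channels.* By Cauchy's estimate, $|\psi^{(k)}(u)|\le k!\,2^{-k}\|\psi\|$ for $u\in[-1,1]$, where $\|\cdot\|$ is the supremum norm on the complex disc of radius 3. So $\mathcal K$ is continuous in this norm, uniformly in $(u,v,c)$. The strict inequalities above, and positivity of $\psi_\pm$ on $[-1,1]$, therefore survive sufficiently close approximation.

The $k$-th divided difference of $s\mapsto1/(1-su^2)$ at distinct nodes $s_0,\dots,s_k\in(0,\frac1{16}]$ is $u^{2k}/\prod_i(1-s_iu^2)$. It converges to $u^{2k}$ in this norm as the nodes tend to zero. Hence each of the even entire functions $\psi_\pm$ can be approximated by a function (15), with $\Delta$ real, even and finitely supported in $[-\frac14,\frac14]\setminus\{0\}$.

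Scale each $\Delta$ by a small positive constant, which preserves all signs. Take $\nu_{\mathsf Z}$ and $\nu_{\mathsf Y}$ to be its positive and negative parts, each completed to a pmf by an atom at zero. These are the required pairs. ∎

## Appendix B: Proof of Corollary 4

Drawing each $X_i$ independently from a masking $Q(\cdot|S_i)$ gives zero leakage and achieves the stated distortion.

Conversely, erasures at the receiver do not affect the leakage. So Lemma 2 applies on $W$, with $\Omega$ constant, to any weakly secure sequence of codes. In particular, $R=0$.

Let $T$ be a uniform time index, let $A$ be the set of unerased positions other than $T$, and put $U=(T,A,Y_A)$. By (2),
$$\mathbb E\big[L(P_{S_TX_T|U})\,\big|\,|A|=k\big]\le\frac{g_k}{n-k}.$$
The function $L$ is bounded, and $n-|A|\ge\tau n/2$ with probability tending to one. Lemma 2 thus gives $\mathbb E\,L(P_{S_TX_T|U})\to0$. By compactness, $P_{S_TX_T|U}$ approaches the set of masking pmfs in probability.

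The estimate $\hat S_T$ is a function of $(U,Y_T^\tau)$. Its conditional distortion given $U$ is therefore at least $\min_{\hat s}\mathbb E_Q\,d(S,\hat s(Y^\tau))$, evaluated at $Q=P_{S_TX_T|U}$. This minimum is continuous in $Q$, and the claimed bound follows. ∎
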